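# Nonsmooth Low-Rank Matrix Factorization: What Zero Columns Certify

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haeffele and Vidal showed that a local minimum of a regularized matrix factorization is global if its factors contain a zero column, provided the loss is differentiable. We determine what remains of this certificate for nonsmooth convex losses that are sums over entries, such as the $\ell_1$ and hinge losses. For matrices with $D$ rows and nuclear norm regularization, a local minimum with $k$ zero columns is within a factor $\sqrt{D/k}$ of the optimum. We construct examples showing that this is tight up to an absolute constant for every $k$. For $k\le D^{1/100}$, and so for the original single zero column, it is tight up to $1-o(1)$, already for matrix completion with the $\ell_1$ loss. The associated polar condition obeys a different law: with one zero column, its worst violation has order exactly $\sqrt{D/\log D}$.

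## 1 Introduction

Low-rank models are usually fitted in factorized form, because two thin factors are much cheaper to store and update than their product. Given a convex loss $\ell$ on $\mathbb R^{D\times N}$ and $\lambda>0$, the basic pair of problems is

$$\textbf{Factorized problem:}\quad \min_{U,V}\ f(U,V)\equiv\ell(UV^T)+\tfrac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big),$$

$$\textbf{Convex problem:}\quad \min_X\ F(X)\equiv\ell(X)+\lambda\|X\|_*.$$

The number of columns of $U$ and $V$ is the *width*. A *zero column* is an index $i$ with $(U_i,V_i)=(0,0)$.

For this regularizer and many others, Haeffele and Vidal [1, Theorem 1] proved that a local minimum of $f$ with one zero column solves both problems. This is also the stopping rule of their meta-algorithm. Their regularizer may be nonsmooth, but their loss must be differentiable in $X$. That excludes the absolute, hinge and quantile losses, as well as the term $\|X\|_1$ in the convex calcium imaging model they discuss.

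All of these losses are *separable*, meaning that they are sums over entries. One might hope that a zero column still certifies a constant-factor approximation for them, or that a few more zero columns restore global optimality. Both hopes fail, by the amounts shown in Table 1.

**Table 1.** Worst ratio $f/\min F$ at a local minimum with $k\ge1$ zero columns.

| Nonnegative convex loss | Worst ratio | Source |
|---|---|---|
| Differentiable | $1$ | [1] |
| Separable, $k\le D^{1/100}$ | $(1-o(1))\sqrt{D/k}$ | Theorems 1, 2 |
| Separable, any $k\le D$ | $\Theta(\sqrt{D/k})$ | Theorems 1–3 |
| Arbitrary, $k<D$ | $\infty$ | Section 3.2 |

Thus certifying a factor $K$, for $1\le K\le\sqrt D$, takes $\Theta(D/K^2)$ zero columns in the worst case. A constant factor requires width of order $D$, at which point factorizing saves at most a constant factor in size.

## 2 Mathematical Background & Prior Work

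### 2.1 Rank Deficiency as a Certificate

The principle that rank-deficient local minima are global comes from low-rank semidefinite programming [2]–[5]. Its standard forms assume a smooth objective and regular constraints. Proposition 1 of [1] states a version with a nonsmooth convex term, but that version needs an extra hypothesis. For $H(M)=\frac12\|M\|_F^2-\lambda_{\min}(M)$, the point $\Gamma=0\in\mathbb R^{2\times1}$ minimizes $H(\Gamma\Gamma^T)$, although $H(I/2)<H(0)$. Theorem 1 of [1] does not rely on that proposition.

Spurious local minima have been constructed for smooth semidefinite programs [6], [7], for completion with a smooth loss [8], and for the factorized matrix LASSO [9]. They occur in smooth settings and do not challenge the certificate. For MaxCut, the gap at a local optimum has been bounded in terms of the width [10]. For the $\ell_1$ loss, [11] studies the local geometry at the planted solution of robust PCA. To our knowledge, no quantitative law for the certificate itself was known in the nonsmooth case.

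The closest relative of our polar result lies in operator theory. Davidson and Power [12] showed that rank-one tests need not estimate the distance to a pattern of matrices within any constant.

Our proofs borrow three ideas: replacing a vector by a bounded one modulo a subspace, as in Kashin representations [13]; cancelling low Hermite coefficients, as in statistical query lower bounds [14]; and entropy-penalized clustering [15].

### 2.2 Notation and Standard Tools

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $E_I$ for the projector onto the coordinates in $I$. The letters $c,C$ denote positive absolute constants. Besides Hoeffding's inequality, we use the following facts.

- **(F1)** [16] Let $X$ have compact SVD $U\Sigma V^T$, and put $P=UU^T$, $Q=VV^T$, $W=UV^T$. The derivative of $\|\cdot\|_*$ at $X$ in direction $Z$ is $\langle W,Z\rangle+\|P^\perp ZQ^\perp\|_*$.
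- **(F2)** [17] A list of $M$ polynomials of degree at most $e$ in $v$ variables has at most $\binom{Me+v}{v}$ zero patterns.
- **(F3)** (Talagrand; see [18]) For $t\ge1$, a convex 1-Lipschitz function of independent random signs exceeds its mean by $C\sqrt t$ with probability at most $e^{-t}$.
- **(F4)** (Slepian; see [18]) Increasing the correlations of jointly Gaussian standard variables cannot decrease the probability that all are positive.
- **(F5)** (Mehler) Suppose $\chi$ is orthogonal in Gaussian $L^2$ to all polynomials of degree below $e$. Then $|\mathbb E\chi(g)\chi(g')|\le|\mathbb Egg'|^e\,\mathbb E\chi(g)^2$ for jointly Gaussian standard $g,g'$.

## 3 Nonsmooth Matrix Factorization Problem

### 3.1 Separable Losses and Traps

**Definition 1.** A loss is ***separable*** if $\ell(X)=\sum_{ij}\ell_{ij}(X_{ij})$ with each $\ell_{ij}:\mathbb R\to[0,\infty)$ convex. Let $\kappa(D,k)$ be the supremum of $f(\tilde U,\tilde V)/\min F$ over local minima with $k$ zero columns. The supremum ranges over all $N$, widths, $\lambda$, and separable losses with $\min F>0$.

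It is convenient to build examples in the product space.

**Definition 2.** A matrix $\tilde X$ is a ***$k$-trap*** if it is a local minimizer of $F$ on $\{X:\operatorname{rank}X\le\operatorname{rank}\tilde X+k\}$.

**Proposition 1.** *Traps have the following properties.*

1. *A $k$-trap $\tilde X$ gives a local minimum of $f$ with value $F(\tilde X)$, width $\operatorname{rank}\tilde X+k$, and $k$ zero columns. It remains a $k$-trap if zero rows carrying no loss are appended.*
2. *(Locking.) Let $\tilde X$ have rank $m$ and an invertible lower right $m\times m$ block. Let $\mathcal K$ be a set of entries containing the last $m$ rows and columns. Suppose $\|\cdot\|_*$ has positive derivative at $\tilde X$ in every nonzero direction of rank at most $k$ that vanishes on $\mathcal K$. Then, for all small $\lambda$, $\tilde X$ is a $k$-trap for $\ell(X)=\sum_{\mathcal K}|X_{ij}-\tilde X_{ij}|$.*
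3. *(Padding.) Let $\tilde X$ be a $k$-trap, $\eta>0$ and $b\ge2\lambda$. Add $s$ rows and $s$ columns, and charge each new entry $b$ times its absolute deviation from $\tilde X\oplus\eta I_s$. Then $\tilde X\oplus\eta I_s$ is a $k$-trap.*

**Proof.** See Appendix A. ∎

Padding shows that our examples do not merely lack width. Given a competitor $\hat X$, take $s=\operatorname{rank}\hat X$ and $\eta$ small. Both objective values barely change, and the competitor $\hat X\oplus0$ fits within the width of the local minimum.

### 3.2 Examples

**Robust completion.** Given data $Y$ on a set $\mathcal K$ of known entries, let

$$\ell(X)=\sum_{(i,j)\in\mathcal K}|X_{ij}-Y_{ij}|.\tag{1}$$

**Absolute loss with a sign penalty.** Given $Y$ with no zero entries, $S=\operatorname{sign}Y$ and $\Lambda\ge0$, let

$$\ell(X)=\|X-Y\|_1+\Lambda\sum_{ij}(-S_{ij}X_{ij})_+.\tag{2}$$

Here $\ell(Y)=0$, and $-W\in\partial\ell(0)$ exactly when $1\le S_{ij}W_{ij}\le1+\Lambda$ for all $i,j$.

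**A loss that is not separable.** On $D\times D$ matrices, let $\ell(X)=\big(1-\lambda_{\min}(\frac{X+X^T}2)\big)_+$. This is at least 1 on singular matrices, so $0$ is a $(D-1)$-trap. Since $F(0)=1$ and $F(I)=\lambda D$, the ratio is unbounded as $\lambda\to0$.

## 4 Theoretical Analysis

### 4.1 Conditions under which Local Minima Are Approximately Global

**Theorem 1.** *Given a separable loss and $1\le k\le D$, let $(\tilde U,\tilde V)$ be a local minimum of $f$ with $k$ zero columns. Then for every $X$,*

$$f(\tilde U,\tilde V)\le\ell(X)+\lambda\sqrt{D/k}\,\|X\|_*.$$

*In particular, $\kappa(D,k)\le\sqrt{D/k}$.*

**Proof.** Let $\tilde X=\tilde U\tilde V^T$. Minimality along $(s\tilde U,\tilde V/s)$ gives $\|\tilde U\|_F=\|\tilde V\|_F$. Hence $f(\tilde U,\tilde V)=\ell(\tilde X)+\lambda\|\tilde U\|_F^2$.

Fix a set $I$ of $k$ rows, and let $\ell_I$ be the loss on those rows. By the SVD, $E_IX=AB^T$, where $A,B$ have $k$ columns and $\|A\|_F^2=\|B\|_F^2=\|E_IX\|_*$.

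Multiply the rows of $\tilde U$ in $I$ by $1-t$, and put $(\sqrt tA,\sqrt tB)$ in the zero columns. The product becomes $\tilde X+tE_I(X-\tilde X)$. Letting $t\downarrow0$, convexity and local minimality give

$$0\le\ell_I(X)-\ell_I(\tilde X)-\lambda\|E_I\tilde U\|_F^2+\lambda\|E_IX\|_*.$$

Now average over $I$. The first three terms average to $\frac kD\big(\ell(X)-f(\tilde U,\tilde V)\big)$. For the last, write $X=UV^T$ with $\|U\|_F\|V\|_F=\|X\|_*$. Then

$$\mathbb E\|E_IX\|_*\le\mathbb E\|E_IU\|_F\|V\|_F\le\sqrt{k/D}\,\|X\|_*.$$

Multiplying by $D/k$ completes the proof. ∎

### 4.2 Tightness of the Bound

The proof of Theorem 1 uses the zero columns only to change $k$ rows at a time. Our main result shows that no other use of them gives a better guarantee, even in the leading constant.

**Theorem 2.** *Given $\epsilon\in(0,1)$, let $D$ be large enough and let $1\le k\le D^{1/100}$. There is a completion problem (1) with $D$ rows and at most $D^{16}$ columns that has a local minimum with $k$ zero columns and*

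$$f(\tilde U,\tilde V)\ge(1-\epsilon)\sqrt{D/k}\ \min f>0.$$

*The minimum is taken at the same width.*

**Proof.** See Appendix B. ∎

Outside a thin border, all known entries in this example are equal, so a constant fills them in cheaply. The trap is a second exact completion, built from the incidences of points and lines. The border restricts feasible directions to rank $k$. Any such direction that could lower the nuclear norm turns out to be essentially supported on $k$ rows, and one parameter is tuned so that these directions just fail.

For larger $k$ we use a different construction, with the trap at the origin.

**Theorem 3.** *Let $D$ be large enough and let $D^{1/100}\le k\le cD$. There is a separable loss with $D$ rows and at most $D^5$ columns that has a local minimum with $k$ zero columns and*

$$f(\tilde U,\tilde V)\ge c\sqrt{D/k}\ \min f>0.$$

*The minimum is taken at the same width. Before padding, the loss is (2), with $\operatorname{rank}Y=O(k)$ and $\Lambda$ an absolute constant.*

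**Proof.** See Appendix C. ∎

Here every $k$-dimensional subspace has a subgradient that is small on it, while no subgradient is small on all of them. A differentiable loss has only one subgradient, so this cannot occur in the setting of [1].

The trivial bound $\kappa\ge1$ covers bounded $D$ and $k>cD$. We therefore obtain the full law.

**Corollary 1.** *For all $1\le k\le D$,*

$$c\sqrt{D/k}\le\kappa(D,k)\le\sqrt{D/k}.$$

*Moreover, $\kappa(D,k)=(1-o(1))\sqrt{D/k}$ as $D\to\infty$, uniformly for $k\le D^{1/100}$.*

### 4.3 The Polar Problem without Differentiability

In [1], the zero column is used to prove the polar condition, which here reads $\|\nabla\ell(\tilde X)\|\le\lambda$. Its nonsmooth counterpart concerns

$$\pi(\tilde X)=\lambda^{-1}\min\{\|G\|:G\in\partial\ell(\tilde X)\},$$

which is at most 1 at any minimizer of $F$.

**Theorem 4.** *Let $D$ be large enough.*

1. *For every separable loss, every local minimum with a zero column satisfies $\pi(\tilde U\tilde V^T)\le C\sqrt{D/\log D}$.*
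2. *There is a loss (2) on $D\times D$ matrices, with $\operatorname{rank}Y=O(\log D)$, and a value of $\lambda$ for which $0$ is a 1-trap and both $\pi(0)$ and $F(0)/F(Y)$ are at least $c\sqrt{D/\log D}$.*

**Proof.** See Appendix D. ∎

The polar and the objective thus degrade at different rates. By part 1 and convexity, a 1-trap at the origin has ratio $O(\sqrt{D/\log D})$. The ratio $\sqrt D$ of Theorem 2 can therefore be approached only at a nonzero trap.

## 5 Conclusions

For separable nonsmooth losses, $k$ zero columns certify an approximation factor of order $\sqrt{D/k}$, and no better. Two refinements remain open. We determine the leading constant only for $k\le D^{1/100}$. Also, the sharp examples have $N$ polynomially larger than $D$; for square matrices and one zero column, our bounds on the objective differ by a factor of order $\sqrt{\log D}$. The examples show that bad local minima exist, and do not address whether a particular algorithm reaches them.

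## Appendix A: Proof of Proposition 1

**Part 1.** We have $f(U,V)\ge F(UV^T)$, with equality for the balanced SVD factorization with zero columns appended. Continuity of the product gives local minimality. For the last claim, deleting rows increases neither the rank nor the nuclear norm.

**Part 2.** Suppose not. Then there are $\lambda_t\to0$ and $X_t\to\tilde X$ with $\operatorname{rank}X_t\le m+k$ and

$$\ell(X_t)<\lambda_t(\|\tilde X\|_*-\|X_t\|_*).$$

In particular, $\ell(X_t)=o(\|X_t-\tilde X\|_F)$.

The Schur complement of the lower right block of $X_t$ has rank at most $k$. That of $\tilde X$ is zero. So the former equals the upper left block of $X_t-\tilde X$, up to $O(\ell(X_t))$.

Any limit point $Z$ of $(X_t-\tilde X)/\|X_t-\tilde X\|_F$ therefore has rank at most $k$ and vanishes on $\mathcal K$. Since $\|X_t\|_*<\|\tilde X\|_*$, convexity shows that the derivative in direction $Z$ is nonpositive. This contradicts the hypothesis.

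**Part 3.** Let $X$ be close to $\tilde X\oplus\eta I_s$, with rank at most $\operatorname{rank}\tilde X+s+k$. Let $e$ be its total absolute deviation on the new entries. The Schur complement $X_{11}-X_{12}X_{22}^{-1}X_{21}=X_{11}+O(e^2)$ has rank at most $\operatorname{rank}\tilde X+k$. As $F$ is locally Lipschitz, $F(X_{11})\ge F(\tilde X)-O(e^2)$.

Also $\|X\|_*\ge\|X_{11}\|_*+\eta s-e$. The new objective at $X$ is therefore at least

$$F(\tilde X)+\lambda\eta s+(b-\lambda)e-O(e^2).$$

For small $e$, this is at least its value at $\tilde X\oplus\eta I_s$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Construction

For a large prime $n$, put

$$q=\lfloor n^{1/40}\rfloor,\quad m=qn,\quad p=q^{-5},\quad\mu=(1+\epsilon)\sqrt{pk/n},\quad\delta=n^{-2},\quad N_0=n^{30}.$$

Take the largest prime with $n^2+3m+1\le D$. By the prime number theorem, $n=(1-o(1))\sqrt D$. Hence $k<q$ and $\mu=o(p)$. All estimates below are uniform in $k<q$.

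The *points* are the $m$ elements of $\{0,\dots,q-1\}\times\mathbb F_n$. The *lines* are the $n^2$ sets $\{(t,a+bt):0\le t<q\}$ with $a,b\in\mathbb F_n$. Two lines share at most one point.

Let $A$ be the $n^2\times m$ incidence matrix, with rows $a_i$. Then

$$A^TA=nI+(\mathbf 1\mathbf 1^T-I_q)\otimes\mathbf 1\mathbf 1^T.$$

Its nonzero eigenvalues are $qn$, once, and $n$, with multiplicity $q(n-1)$.

Let $y\in\{0,\pm1\}^m$ have independent coordinates with $\Pr(y_a=\pm1)=(p\pm\mu)/2$, and put $\bar y=y-\mu\mathbf 1$. Draw $N_0$ independent copies $y^j$, and set

$$B=\big[\,N_0^{-1/2}\bar y^1,\dots,N_0^{-1/2}\bar y^{N_0},\ \delta I_m\big],\qquad\tilde X=\begin{bmatrix}A\\ \delta I_m\end{bmatrix}B.$$

This matrix has rank $m$ and lower right block $\delta^2I_m$. Let $\mathcal K$ consist of the last $m$ rows, the last $m$ columns, and all $(i,j)$ with $\langle a_i,y^j\rangle=0$. The data are the entries of $\tilde X$ on $\mathcal K$.

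### B.2 Properties of the Sample

**Lemma 1.** *With positive probability, all of the following hold.*

- **(a)** *Every eigenvalue of $BB^T$ is $(1+o(1))p$.*
- **(b)** *For every line $i$ and every $\xi=\alpha a_i+\rho$ with $\rho\perp a_i$,*
$$\frac1{N_0}\sum_{j\le N_0:\,(i,j)\in\mathcal K}\langle\xi,\bar y^j\rangle^2\ge(1-o(1))(q\mu\alpha)^2+p^2\|\rho\|^2.$$
- **(c)** *For every subspace $L\subset\mathbb R^{n^2}$ of dimension at most $k$, there are sets $I$ and $J$ with $|I|\le q^{15}$ and $|J|\le n^{-12}N_0$ that have the following property. If $j\notin J$, $z\in L$ and $\operatorname{supp}z\subset\operatorname{supp}Ay^j$, then $\operatorname{supp}z\subset I$.*

**Proof.** By Hoeffding's inequality, for any $e^{n^3}$ functions of $y$ bounded by 4, all sample means are within $n^{-13}$ of their expectations with high probability. Applying this to the entries of $\bar y\bar y^T$ gives (a).

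**Property (b).** Split $\rho$ into its parts $\rho_{\rm in}$ and $\rho_{\rm out}$, on and off line $i$. We use two kinds of disjoint events on which $\langle a_i,y\rangle=0$.

- With probability $1-o(1)$, $y$ vanishes on the line. The conditional second moment of $\langle\xi,\bar y\rangle$ is then $(q\mu\alpha)^2+(p-\mu^2)\|\rho_{\rm out}\|^2$.
- For each ordered pair $a\ne b$ of points on the line, with probability at least $p^2/5$ its only nonzero values are $y_a=1$ and $y_b=-1$. The conditional second moment is then at least $(\rho_a-\rho_b-q\mu\alpha)^2$. These squares sum to at least $2q\|\rho_{\rm in}\|^2$, because the coordinates of $\rho_{\rm in}$ sum to zero.

So the expected left side of (b) is at least $(1-o(1))(q\mu\alpha)^2+2p^2\|\rho\|^2$. The sampling error is at most $mn^{-13}\|\xi\|^2$, which is negligible against both terms.

**Property (c).** We first show that every fixed set $T$ of at least $q^{14}$ lines satisfies

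$$\Pr(T\subset\operatorname{supp}Ay)\le2e^{-q^2/6}.\tag{3}$$

Choose lines from $T$ greedily, each containing a point not covered by the earlier ones. If the process stops after $s$ lines, then $|T|\le s^2$, since a line is determined by its points with $t=0,1$. So we can choose $q^7$ such lines.

They cover at most $q^8$ points, of which at most $q^3$ are nonzero in expectation. The probability that more than $q^{7/2}$ are nonzero is at most $(e/\sqrt q)^{q^{7/2}}\le e^{-q^2}$. Otherwise, at most $q^7/2$ of the lines contain two or more nonzero points.

Reveal $y$ line by line, leaving a new point of each line for last. Call a line a *trial* if at most one of its other points is nonzero. Each trial ends with line sum zero with conditional probability at least $p/3$. So the probability that there are at least $q^7/2$ trials and none has sum zero is at most $(1-p/3)^{q^7/2}\le e^{-q^2/6}$. This proves (3).

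Now fix $L$. A nonzero vector of $L$ with minimal support is determined, up to scale, by $\dim L-1$ of its zero coordinates. Hence there are at most $n^{2k}$ minimal supports. Call $y$ *exceptional* if $\operatorname{supp}Ay$ contains one of size at least $q^{14}$. By (3), this has probability at most $2n^{2k}e^{-q^2/6}\le n^{-13}$. Let $J$ index the exceptional samples.

Every $z\in L$ is a sum of vectors of $L$ with minimal supports contained in $\operatorname{supp}z$. The vectors of $L$ with support smaller than $q^{14}$ span a space supported on a set $I$ of at most $kq^{14}$ lines. Thus $I$ and $J$ have the stated support property.

It remains to bound $|J|$ for all $L$ at once. The minimal supports depend only on which maximal minors of a basis of $L$ vanish. By (F2), there are at most $\exp(O(k^2n^2\log n))=e^{o(n^3)}$ possibilities. The Hoeffding bound covers all of them. ∎

### B.3 There Is No Descent Direction of Rank $k$

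Let $P,Q,W$ be as in (F1) for $\tilde X$. Let $Z$ have rank at most $k$, vanish on $\mathcal K$, and satisfy $\|Z\|_F=1$. We show that

$$|\langle W,Z\rangle|<\|P^\perp ZQ^\perp\|_F.\tag{4}$$

Apply Lemma 1(c) to the column space of $Z$. Write $Z=Z'+Z''$ with $Z''=ZE_J$. Then $Z'$ has rank at most $k$, vanishes on $\mathcal K$, and is supported on the rows in $I$.

The block of $P$ indexed by lines is $A(A^TA+\delta^2I)^{-1}A^T$. So for every line $i$, and every vector $z$ supported on lines,

$$P_{ii}\le q/n,\qquad\|P^\perp z\|\ge\frac{\delta\|z\|}{\sqrt{qn+\delta^2}}\ge n^{-3}\|z\|.\tag{5}$$

Since $Q=B^T(BB^T)^{-1}B$, we have $Q_{jj}\le8m/(pN_0)\le n^2/N_0$ for $j\le N_0$. Therefore

$$\|QE_J\|\le n^{-5}.\tag{6}$$

**Step 1: the main part $Z'$.** Put $\nu_0=\|Z'Q^\perp\|_F$. Write $Z'Q=\Xi B$, where $\Xi=Z'B^T(BB^T)^{-1}$ has rank at most $k$. Its rows are $\xi_i=\alpha_ia_i+\rho_i$ with $\rho_i\perp a_i$ for $i\in I$, and zero otherwise. Let $R$ have rows $\rho_i$.

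On $\mathcal K$ we have $Z'Q^\perp=-\Xi B$. Lemma 1(b) then gives

$$\|\alpha\|\le(1+o(1))\frac{\nu_0}{q\mu},\qquad\|R\|_F\le\frac{\nu_0}p.\tag{7}$$

In particular, $\|Z'\|_F\le\nu_0+\|B\|(\sqrt q\|\alpha\|+\|R\|_F)\le n\nu_0$.

Among any $k+1\le q$ lines, each has a point lying on none of the others. The submatrix of $\Xi$ on these lines and points is singular. It is also the sum of $\operatorname{diag}(\alpha_i)$ and a submatrix of $R$. So one of these lines has $|\alpha_i|\le\|R\|_F$. It follows that

$$\|\alpha\|_1\le\sqrt k\,\|\alpha\|+|I|\,\|R\|_F.$$

Row $i$ of $W$ has norm $\sqrt{P_{ii}}$, and $W=WQ$. Using (5), (7) and Lemma 1(a),

$$\begin{aligned}
|\langle W,Z'\rangle|&\le\sqrt{q/n}\,\|B\|\sum_{i\in I}\|\xi_i\|\\
&\le(1+o(1))\left(\frac{\sqrt{pk/n}}\mu+\frac{2q|I|}{\sqrt{pn}}\right)\nu_0=\left(\frac1{1+\epsilon}+o(1)\right)\nu_0.
\end{aligned}\tag{8}$$

The last step uses $q|I|/\sqrt{pn}\le q^{18.5}/\sqrt n=o(1)$.

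**Step 2: the exceptional columns.** Put $\nu_1=\max\{\nu_0,\,n^{-3}\|Z''\|_F\}$. One of $\|Z'\|_F$ and $\|Z''\|_F$ is at least $1/2$, so $\nu_1\ge n^{-3}/2$. By (6),

$$|\langle W,Z''\rangle|\le\|Z''Q\|_*\le\sqrt k\,n^{-5}=o(\nu_1).\tag{9}$$

Also by (6), up to Frobenius error $2n^{-5}$, the matrix $P^\perp ZQ^\perp$ equals

$$P^\perp Z'Q^\perp E_J^\perp+P^\perp Z''.$$

These two terms occupy disjoint columns. By (5) and (6), their Frobenius norms are at least $\sqrt{1-|I|q/n}\,\nu_0-n^{-5}$ and $n^{-3}\|Z''\|_F$, respectively. Hence $\|P^\perp ZQ^\perp\|_F\ge(1-o(1))\nu_1$. Together with (8) and (9), this proves (4).

By (F1) and Proposition 1(2), $\tilde X$ is a $k$-trap for some $\lambda\le1/2$.

### B.4 The Ratio

Every known entry of the upper left block of $\tilde X$ equals $-q\mu/\sqrt{N_0}$. Obtain $\hat X$ by filling the whole block with this constant. Then $\ell(\hat X)=\ell(\tilde X)=0$ and $\operatorname{rank}\hat X\le2m+1$. Moreover,

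$$\|\hat X\|_*\le q\mu n+\delta\|A\|_*+\delta\|B\|_*=(1+\epsilon+o(1))\,q\sqrt{pkn},$$

$$\|\tilde X\|_*\ge\sigma_{\min}(B)\|A\|_*\ge(1-o(1))\,qn\sqrt{pn}.$$

So $F(\tilde X)/F(\hat X)\ge\big(\frac1{1+\epsilon}-o(1)\big)\sqrt{D/k}$, which exceeds $(1-\epsilon)\sqrt{D/k}$ for large $D$.

Finally, pad with $s=2m+1$, $b=1$ and small $\eta$, and append unobserved rows to reach $D$ rows. The loss keeps the form (1). Its data are nonzero, so $\min f>0$. ∎

## Appendix C: Proof of Theorem 3

We construct a loss (2) with $D$ rows and $\operatorname{rank}Y\le d=O(k)$, where $d\le D$. Padding at most doubles the number of rows, so the theorem follows by starting from $\lfloor D/2\rfloor$ rows.

### C.1 A Sign Function with No Low Nonlinear Terms

There is an odd function $\varphi$ with $1\le\varphi\le\beta$ on $(0,\infty)$, for an absolute constant $\beta$, such that

$$\varphi(t)=at+\chi(t),$$

where $\chi$ is Gaussian-orthogonal to all polynomials of degree below 400.

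To see this, take the Gaussian integrals over $(0,\infty)$ of a bounded $\psi\ge0$ against the Hermite polynomials of degrees $3,5,\dots,399$. The resulting vectors form a convex cone. If it were not the whole space, some nonzero combination $h$ of these polynomials would be nonnegative on $(0,\infty)$. That is impossible, since $h$ is odd and orthogonal to $t$. So we can choose $\psi$ to cancel the integrals of the constant 1, and let $\varphi$ be the odd extension of $1+\psi$.

### C.2 The Rows

For every $d$, there are unit vectors $x_1,\dots,x_D\in\mathbb R^d$ such that

$$\sum_{i\in I}\|\Pi x_i\|^2\le C_0\Big(j+\frac{|I|(j+\log D)}d\Big)\tag{10}$$

for every set $I$ and every orthogonal projector $\Pi$ of rank $j\ge1$. Here $C_0$ is absolute.

Indeed, let $\Gamma$ have rows $x_i$ with independent entries $\pm d^{-1/2}$. For fixed $I$ and $M\in\mathbb R^{d\times j}$ with $\|M\|\le1$, the quantity $\|E_I\Gamma M\|_F$ has mean at most $\sqrt{|I|j/d}$. It is a convex, $d^{-1/2}$-Lipschitz function of the signs. Apply (F3) with $t=3(dj+|I|\log D)$. A union bound over $j$, $I$, and a $\frac12$-net of at most $5^{dj}$ matrices $M$ gives (10).

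Set $\tau=1/(2\beta)$ and $d=\lceil4C_0k/\tau^2\rceil$. We need two consequences of (10).

First, for every $\theta$ with $\|\theta\|\le1$,

$$\sum_i|\langle\theta,x_i\rangle|^{400}\le2C_0+1.\tag{11}$$

Indices with $|\langle\theta,x_i\rangle|\le D^{-1/400}$ contribute at most 1 in total. Let $I$ hold the others, and put $\Sigma=\sum_I\langle\theta,x_i\rangle^2$. Then $|I|\le D^{1/200}\Sigma$. Since $d\ge D^{1/100}$, (10) gives $\Sigma\le C_0+\Sigma/2$, which proves (11).

Second, for a projector of rank $j\le k$, the set $H(\Pi)=\{i:\|\Pi x_i\|>\tau\}$ satisfies $\tau^2|H(\Pi)|\le C_0j+\tau^2|H(\Pi)|/2$. Thus

$$|H(\Pi)|\le2C_0j/\tau^2\le d/2.\tag{12}$$

### C.3 A Subgradient for Each Subspace

Let $y\sim\mathcal N(0,I_d)$ and $g=\Gamma y$.

**Lemma 2.** *For every subspace $L\subset\mathbb R^D$ of dimension $k$, there is a measurable $w_L:\mathbb R^d\to\mathbb R^D$ such that*

$$1\le\operatorname{sign}(g_i)\,w_L(y)_i\le1+2\beta\ \text{ a.s.},\qquad\mathbb E\langle z,w_L(y)\rangle^2\le C\|z\|^2\ \text{ for all }z\in L.$$

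**Proof.** Let $\Pi$ project onto $\Gamma^TL$, and put $H=H(\Pi)$. Let $\Pi_1$ project onto the top $\lceil\log D\rceil$ right singular vectors of $E_H\Gamma\Pi$, or onto its whole row space if that is smaller.

By (10) and (12), the top $\lceil\log D\rceil$ squared singular values average at most $2C_0$. So $\|E_H\Gamma(\Pi-\Pi_1)\|^2\le2C_0$. By (12), the set $H_1=H(\Pi_1)\subset H$ has size $O(\log D)$. So (10) with $j=1$ gives $\|E_{H_1}\Gamma\|^2\le2C_0$.

Define

$$v_i=\begin{cases}\Pi x_i,&i\notin H,\\ \Pi_1x_i,&i\in H\setminus H_1,\\ 0,&i\in H_1.\end{cases}$$

Then $\|v_i\|\le\tau$, and the matrix with rows $\Pi x_i-v_i$ has squared norm at most $4C_0$.

Take fresh independent standard Gaussians $\zeta_i$, and put

$$h_i=\tau^{-1}\Big(\langle v_i,y\rangle+\sqrt{\tau^2-\|v_i\|^2}\,\zeta_i\Big),\qquad w_L(y)=2\,\mathbb E_\zeta\big[\varphi(g)-\tau\varphi(h)\big],$$

where $\varphi$ acts entrywise. Each $h_i$ is standard Gaussian. The sign condition holds because $|\tau\varphi|\le\frac12$. For $z\in L$,

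$$\langle z,\varphi(g)-\tau\varphi(h)\rangle=a\langle z,g-\tau h\rangle+\langle z,\chi(g)\rangle-\tau\langle z,\chi(h)\rangle.$$

We bound the second moment of each term by $C\|z\|^2$.

- Since $\Gamma^Tz=\Pi\Gamma^Tz$, the variable $\langle z,g-\tau h\rangle$ has variance at most $(4C_0+1)\|z\|^2$.
- By (F5) and (11), the covariance matrix of $\chi(g)$ has bounded absolute row sums.
- For $l\ne i$, the correlation $\mathbb Eh_ih_l=\langle v_i,v_l\rangle/\tau^2$ equals $\langle v_i,x_l\rangle/\tau^2$, or $\langle\Pi_1v_i,x_l\rangle/\tau^2$, or $0$. So (F5) and (11) also bound the absolute row sums for $\chi(h)$.

Jensen's inequality completes the proof. ∎

### C.4 The Columns

Draw $N=D^5$ independent copies $y_j$, and put $Y=\Gamma[y_1,\dots,y_N]$. By Chebyshev's inequality, with high probability $\|Y\|_1\ge DN/2$ and $\|Y\|_F^2\le2DN$.

Fix a $D^{-1/2}$-net, in spectral norm, of the rank-$k$ orthogonal projectors $\Pi_L$ on $\mathbb R^D$. It needs at most $(3\sqrt D)^{D^2}$ elements. For each one, put $W_L=[w_L(y_1),\dots,w_L(y_N)]$.

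Each entry of $W_LW_L^T/N$ is within $1/D$ of its mean, except with probability $2e^{-cD^3}$. So with high probability $\|\Pi_LW_L\|\le C\sqrt N$ throughout the net. We also have $\|W_L\|\le(1+2\beta)\sqrt{DN}$.

Given $Z$ of rank at most $k$, choose $L$ in the net nearest to a $k$-dimensional space containing its columns. The two norm bounds give

$$\langle W_L,Z\rangle\le C_1\sqrt N\,\|Z\|_*$$

for an absolute constant $C_1$.

Take the loss (2) with $\Lambda=2\beta$, and let $\lambda=C_1\sqrt N$. Since $-W_L\in\partial\ell(0)$, we get $F(Z)\ge F(0)$. Thus $0$ is a $k$-trap, and

$$\frac{F(0)}{F(Y)}=\frac{\|Y\|_1}{\lambda\|Y\|_*}\ge\frac{DN/2}{C_1\sqrt N\sqrt{2dDN}}\ge c\sqrt{D/k}.\qquad∎$$

## Appendix D: Proof of Theorem 4

### D.1 Upper Bound

Say that $Z$ *conforms* to $\Delta$ if each nonzero entry of $Z$ has the same sign as the corresponding entry of $\Delta$.

**Lemma 3.** *Every $\Delta\in\mathbb R^{D\times N}$ is a sum of rank-one matrices that conform to $\Delta$ and whose nuclear norms total at most $C\sqrt{D/\log D}\,\|\Delta\|_*$.*

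**Proof.** Using the SVD, write $\Delta_{ij}=u_i\langle z_i,v_j\rangle$ with $u_i\ge0$, $\|z_i\|=1$ and $\|u\|\|V\|_F=\|\Delta\|_*$, where $V$ has rows $v_j$. Put $\omega^2=4/\log D$, and let $m_A$ be the mean of the $z_i$ over a set $A$.

**Clustering.** While at least $\sqrt D$ rows remain, remove a nonempty set $A$ of them that maximizes $\|m_A\|^2+\omega^2\log|A|$. Comparison with the set of all remaining rows gives $|A|\ge D^{1/4}$.

Let $\emptyset\ne B\subsetneq A$ and $t=|B|/|A|$. Comparing $A$ with $B$ and with $A\setminus B$ gives

$$t\|m_B-m_A\|^2\le t\|m_B\|^2+(1-t)\|m_{A\setminus B}\|^2-\|m_A\|^2\le\omega^2t\log(e/t).$$

Fix $j$, and take the $s$ numbers $\langle z_i-m_A,v_j\rangle$, $i\in A$, that are largest in absolute value. At least half have the same sign. Using those as $B$, the $s$-th largest square is at most $\omega^2\|v_j\|^2\log(2e|A|/s)$. So any $s$ of these squares sum to at most

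$$\omega^2\|v_j\|^2\,s\log(2e^2|A|/s).\tag{13}$$

**Decomposition.** Let $2^H\le D^{1/4}<2^{H+1}$. Order each cluster. At each level $h=0,\dots,H$, cut it into consecutive blocks of $2^h$ rows, the last possibly shorter.

For a block $B$, let $\mu_B(j)$ be the point nearest to zero in the convex hull of $\{\langle z_i,v_j\rangle:i\in B\}$. As a block containing $i$ grows, this point moves monotonically from $\langle z_i,v_j\rangle$ toward zero. Hence $\Delta$ is the sum of the following conforming matrices:

- $(E_Bu)(\mu_B-\mu_{B'})^T$, for each block $B$ below level $H$, with parent $B'$;
- $(E_Bu)\mu_B^T$, for each block at level $H$, and for each unclustered row regarded as a block.

**Cost.** We have $|\mu_B(j)-\mu_{B'}(j)|\le2\max_{i\in B'}|\langle z_i-m_A,v_j\rangle|$. A cluster $A$ has between $|A|2^{-h-1}$ and $|A|2^{-h}$ blocks at level $h+1$. By (13),

$$\sum_{B\text{ at level }h}\|\mu_B-\mu_{B'}\|^2\le C\omega^2\|V\|_F^2\,D(h+1)2^{-h}.$$

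By Cauchy–Schwarz, level $h$ costs at most $C\omega\sqrt{D(h+1)2^{-h}}\,\|\Delta\|_*$. These costs sum to at most $C\omega\sqrt D\,\|\Delta\|_*$.

There are at most $5D^{3/4}$ matrices of the second kind. They occupy disjoint rows and have $\|\mu_B\|\le\|V\|_F$, so they cost at most $CD^{3/8}\|\Delta\|_*$. ∎

Now let $\tilde X=\tilde U\tilde V^T$. Perturbing the zero column shows that the directional derivative satisfies $\ell'(\tilde X;Z)\ge-\lambda\|Z\|_*$ for every rank-one $Z$. By separability, $\ell'(\tilde X;\cdot)$ is additive over matrices that conform to a common $\Delta$. Lemma 3 therefore gives, for every $\Delta$,

$$\max_{G\in\partial\ell(\tilde X)}\langle G,\Delta\rangle=\ell'(\tilde X;\Delta)\ge-C\lambda\sqrt{D/\log D}\,\|\Delta\|_*.$$

Part 1 follows by the minimax theorem.

### D.2 Lower Bound

Let $x_1,\dots,x_D,y_1,\dots,y_D$ be independent standard Gaussian vectors in dimension $d=\lceil C\log D\rceil$. Put $Y_{ij}=\langle x_i,y_j\rangle$ and $S=\operatorname{sign}Y$. With high probability, all pairwise cosines among these vectors are at most $1/17$ in absolute value, and

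$$\|Y\|_1/\|Y\|_*\ge\|Y\|_1/(\sqrt d\,\|Y\|_F)\ge cD/\sqrt d.\tag{14}$$

We claim that, with high probability, every rank-one submatrix of $S$ has at most $a_0D$ entries, for an absolute constant $a_0$.

Condition on vectors $x_i$ satisfying the cosine bound. Let $\Phi$ be the Gaussian distribution function, and let $\xi$ be standard Gaussian. By (F4), a column shows a prescribed sign pattern on $a$ given rows with probability at most $\mathbb E\,\Phi(\xi/4)^a$.

For $x\ge0$, we have $\Phi(-4x)\le e^{-8x^2}\le C\Phi(-x)^8$. So $\Pr(1-\Phi(\xi/4)<t)\le Ct^8$, and hence $\mathbb E\,\Phi(\xi/4)^a\le Ca^{-8}$.

Let $a_0\le a\le\lceil\sqrt D\rceil$ and $b=\lceil D/a\rceil$. For large $a_0$ and $D$, the probability that $S$ has an $a\times b$ submatrix of rank one is at most

$$(2D)^a\binom Db(2Ca^{-8})^b\le(2D)^aa^{-6D/a}\le(2D)^{-a}.$$

Sum over $a$, and repeat the argument for $S^T$. With high probability, every rank-one submatrix then has a side shorter than $a_0$ or has fewer than $D$ entries. This proves the claim.

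Consequently, every rank-one $Z$ conforming to $S$ satisfies

$$\langle S,Z\rangle=\|Z\|_1\le\sqrt{a_0D}\,\|Z\|_*.$$

Take the loss (2) and $\lambda=2\sqrt{a_0D}$. Then

$$F'(0;Z)=\big(\lambda\|Z\|_*-\langle S,Z\rangle\big)+\Lambda\sum_{ij}(-S_{ij}Z_{ij})_+.$$

On the compact set of rank-one $Z$ with $\|Z\|_*=1$, the first term is positive wherever the sum vanishes. So $F'(0;Z)>0$ on this whole set once $\Lambda$ is large enough, and $0$ is a 1-trap.

Every $W$ with $-W\in\partial\ell(0)$ has $\|W\|\ge\langle W,Y\rangle/\|Y\|_*\ge\|Y\|_1/\|Y\|_*$. By (14),

$$\pi(0)\ge\frac{\|Y\|_1}{\lambda\|Y\|_*}=\frac{F(0)}{F(Y)}\ge c\sqrt{D/\log D}.\qquad∎$$

## References

[1] B. D. Haeffele and R. Vidal, "Structured low-rank matrix factorization: Global optimality, algorithms, and applications," arXiv:1708.07850, 2017.

[2] S. Burer and R. D. C. Monteiro, "Local minima and convergence in low-rank semidefinite programming," *Math. Program.*, 2005.

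[3] F. Bach, J. Mairal, and J. Ponce, "Convex sparse matrix factorizations," arXiv:0812.1869.

[4] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, "Low-rank optimization on the cone of positive semidefinite matrices," *SIAM J. Optim.*, 2010.

[5] N. Boumal, V. Voroninski, and A. S. Bandeira, "Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs," arXiv:1804.02008.

[6] I. Waldspurger and A. Waters, "Rank optimality for the Burer–Monteiro factorization," arXiv:1812.03046.

[7] L. O'Carroll, V. Srinivas, and A. Vijayaraghavan, "The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound," arXiv:2211.12389.

[8] B. Yalcin, H. Zhang, J. Lavaei, and S. Sojoudi, "Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods," arXiv:2110.10279.

[9] A. D. McRae and R. Y. Zhang, "Sharp recovery and landscape guarantees for the nonconvex matrix LASSO," arXiv:2604.19381.

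[10] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, "Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality," *COLT*, 2017.

[11] P. Gong, L. Lai, and J. Ma, "Certifying optimality in nonconvex robust PCA," arXiv:2601.21333.

[12] K. R. Davidson and S. C. Power, "Failure of the distance formula," *J. London Math. Soc.*, 1985.

[13] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, 2010.

[14] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[15] P. A. Chou, T. Lookabaugh, and R. M. Gray, "Entropy-constrained vector quantization," *IEEE Trans. Acoust. Speech Signal Process.*, 1989.

[16] G. A. Watson, "Characterization of the subdifferential of some matrix norms," *Linear Algebra Appl.*, 1992.

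[17] L. Rónyai, L. Babai, and M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *J. Amer. Math. Soc.*, 2001.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
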